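# Differentially Private Federated Regression with a Fourth-Root Cost of Conditioning Using Hessian-Shaped Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

With a trusted curator, differentially private (DP) linear regression in $d$ dimensions needs only about $d$ records, however large the condition number $\kappa$ of the features is. The known methods based on noisy sums, which are the ones used with secure aggregation, pay much more. The error bound of DP gradient descent loses a factor $\sqrt\kappa$, and releasing the feature covariance takes $d^{3/2}$ records and messages of size $d^2$.

We propose DP-FedShape, a federated protocol in which every record perturbs its own residual, so that the aggregated noise has the shape of the global Hessian. It is record-level $(\varepsilon,\delta)$-DP for every dataset against an honest-but-curious server that sees only the sums. For $N$ independent sub-Gaussian records with known bounds on their scale and spectrum, it attains the optimal error of the central model, up to logarithmic factors, once $N\ge\widetilde O(d\min\{\kappa^{1/4},\sqrt d\}/\varepsilon)$. It uses $\widetilde O(\min\{\sqrt\kappa,d\})$ rounds with messages of size $O(d)$. We give a corresponding result for smooth convex Lipschitz generalized linear models such as logistic regression.

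## Keywords

Differential Privacy, Federated Learning, Secure Aggregation, Second-Order Information, Leverage Scores, Acceleration

## 1 Introduction

Private gradient methods add the same amount of noise in every direction. With ill-conditioned features, this noise is scaled to the directions of large variance and drowns the others. Methods such as DP-FC [22] and the private Newton method of [11] correct the geometry using a covariance or Hessian matrix.

Krouka, Koskela and Kulkarni [17] asked whether the benefits of such methods are available in federated learning (FL), with secure aggregation and model-sized messages. Their method DP-FedNew uses local Hessians and performs well in experiments, but its analysis gives stability rather than a privacy-utility bound. Later work aggregates a low-rank covariance estimate [16].

The question is sharpest for linear regression. Let $\alpha$ be the target prediction error relative to the label noise. A trusted curator needs $\widetilde O(d/\alpha^2+d/(\alpha\varepsilon))$ records [21], which is optimal [7]; see [2, 6] for efficient algorithms. These algorithms use the geometry of the data without releasing it. Methods based on noisy sums have had two options:

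- They can ignore the geometry. The best bound we know in terms of $\kappa$ then loses a factor $\sqrt\kappa$ [20].
- They can release the geometry [13]. A constant-factor covariance estimate requires about $d^{3/2}/\varepsilon$ records, even from a curator [23].

General secure computation can emulate a curator [3, 12]. Our interest, as in [17], is in protocols whose users only send perturbed gradients to a summation primitive.

We show that such protocols can also use the geometry without releasing it. The gradient of a record is its feature vector $x$ times a scalar residual. If every record adds Gaussian noise to that scalar, the covariance of the summed noise is proportional to $\sum xx^T$. This is the noise that one would add after whitening the data exactly.

**Our Contributions.**

- We turn this observation into a protocol that is DP for every dataset (Theorem 4). The shaped noise only hides records whose leverage with respect to the *global* Hessian is small. We show how each record can certify this on its own from private broadcasts.
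- For independent sub-Gaussian records, we prove that the protocol has the optimal central error, up to logarithmic factors, once $N\ge\widetilde O(d\sqrt\Gamma/\varepsilon)$ (Theorem 7). The spectral parameter $\Gamma$ can always be taken to be at most $\min\{\sqrt\kappa,d+1\}$. The records may be divided among the users in any way, including one record per user.
- We extend the method to smooth convex Lipschitz generalized linear models (Theorem 8).

**Table 1:** Guarantees for sub-Gaussian linear regression. Logarithmic factors and the common term $d/\alpha^2$ in the sample size are omitted.

| method | records | rounds | message size |
|---|---|---|---|
| trusted curator [21] | $d/(\alpha\varepsilon)$ | – | – |
| DP gradient descent [20] | $\sqrt\kappa\,d/(\alpha\varepsilon)$ | $\kappa$ | $d$ |
| private whitening [13], then [20] | $d/(\alpha\varepsilon)+d^{3/2}/\varepsilon$ | $1$ | $d^2$ |
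| DP-FedShape | $d/(\alpha\varepsilon)+d\min\{\kappa^{1/4},\sqrt d\}/\varepsilon$ | $\min\{\sqrt\kappa,d\}$ | $d$ |

For example, take $\kappa=d$ and constant $\alpha,\varepsilon$. Both noisy-sum baselines use $d^{3/2}$ records and $d^2$ communication per user, whereas DP-FedShape uses $d^{5/4}$ and $d^{3/2}$. For constant $\varepsilon$, its privacy error falls below the sampling error at $N\approx d\kappa^{1/4}$. The bound of [20] reaches this point at $N\approx d\kappa$.

## 2 Background

### 2.1 Differential Privacy

There are $n$ users who hold $N$ records $(x_j,y_j)$ in total, with $x_j\in\mathbb R^d$. Two datasets are neighbors if one record is substituted by another.

**Definition 1.** *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(D')\in E)+\delta$ for all neighbors $D,D'$ and all events $E$.*

Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. In one round, the server broadcasts $O(d)$ numbers, each user replies with at most $d$ numbers, and only the sum of the replies is revealed. As in [17], we treat secure aggregation as ideal summation of real vectors, and all parties follow the protocol.

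We write $\|v\|_M=(v^TMv)^{1/2}$. The notation $\widetilde O$ hides polylogarithmic factors in the problem parameters, including $\kappa$ and $1/\delta$.

### 2.2 Leverage Scores

The leverage of $x$ with respect to $H\succ0$ is $\|x\|_{H^{-1}}^2$. It is at most $\ell$ if and only if $xx^T\preceq\ell H$. For sub-Gaussian data and $H=\sum_jx_jx_j^T$, it is about $d/N$ regardless of $\kappa$. Estimating leverage with random vectors goes back to [26]. Reaching a matrix by repeatedly halving a ridge term appears in [14].

**Data-Dependent Noise.** Blocki et al. [4] showed that samples from $\mathcal N(0,H)$ are private if the smallest eigenvalue of $H$ is large. This was applied to regression in [19, 25]. Those methods release a sketch of the Hessian, and control leverage through a norm bound and the smallest eigenvalue, which can lose a factor $\kappa$. Brown et al. [6] control leverage directly, using propose-test-release [10] and a trusted curator. We are not aware of an earlier protocol that certifies global leverage from noisy sums of size $d$.

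## 3 Fractional Gradient Descent

Each sample of Hessian-shaped noise has a privacy cost of order $\ell\approx d/N$. Our accounting for $R$ rounds therefore requires $N\gtrsim d\sqrt R/\varepsilon$, and an accelerated solver with $R\approx\sqrt\kappa$ would give the fourth root.

Ordinary momentum, however, amplifies the noise at the query points. Averaging repairs the output [8], but the residuals are clipped at the query points. We therefore use an integrator of order slightly below two. The idea is Bode's ideal feedback loop [5], and related methods were studied for stochastic optimization by Yarotsky [29].

Fix $\chi\ge1$ and integers $\Lambda,T$ such that
$$\Lambda\ge2+\ln\chi,\qquad T\ge400\Lambda^2\sqrt\chi. \tag{3.1}$$
Let $p=2-1/\Lambda$, and define the weights $w_j$ by $(1-z)^{-p}=\sum_{j\ge0}w_jz^j$. Given a matrix $P\succ0$, a starting point $\theta_0$, and a response $g_t$ to each query $\theta_t$, the method computes
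$$\theta_{t+1}=\theta_0-P^{-1}\sum_{s=0}^tw_{t-s}\,g_s\quad(0\le t<T),\qquad\bar\theta=\frac1T\sum_{t=1}^T\theta_t. \tag{3.2}$$
The order $p=1$ would give gradient descent, and $p=2$ the heavy-ball method without friction.

**Lemma 2.** *Let $M\preceq P\preceq\chi M$ and $g_t=M(\theta_t-\theta^*)+\xi_t$, where the $\xi_t$ are independent centered Gaussian vectors with covariance at most $\sigma^2M$. Then every $\theta_t$ is Gaussian, with*
$$\|\mathbb E\theta_t-\theta^*\|_M\le2\Lambda^2\|\theta_0-\theta^*\|_M,\qquad\operatorname{Cov}(\theta_t)\preceq16\Lambda^2\sigma^2M^{-1}.$$
*Moreover, $\bar\theta-\theta^*=Q(\theta_0-\theta^*)+Z$. The matrix $Q$ depends only on $M,P,\Lambda,T$ and satisfies $\|Qv\|_M\le\|v\|_M/4$. The vector $Z$ is linear in the noise, and $\operatorname{Cov}(Z)\preceq16\Lambda^2\sigma^2M^{-1}/T$.*

For worst-case data, clipping may be active and the iteration may be unstable. The next lemma shows that its output still detects vectors of large leverage. The proof is a shift argument of the kind used for shift Harnack inequalities [1, 28].

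**Lemma 3.** *Let $0\prec P\preceq\chi H$. Suppose that, given the past, $g_t\sim\mathcal N(\Psi(\theta_t),\sigma^2H)$, where $\|\Psi(\theta)-\Psi(\theta')\|_{H^{-1}}\le\|\theta-\theta'\|_H$ for all $\theta,\theta'$. Then for every $x\in\mathbb R^d$,*
$$\mathbb P\Big(|\langle x,\bar\theta\rangle|\ge\frac{\sigma\|x\|_{H^{-1}}}{24\sqrt T}\Big)\ge\frac14.$$

## 4 DP-FedShape

The protocol uses a public leverage cap $\ell$ and a per-round privacy level $\nu$. Each user keeps track of which of its records are *active*.

### 4.1 Aggregation with Hessian-Shaped Noise

**Algorithm 1** $\mathrm{Agg}(c,B,\lambda)$.

1. Input: a clipping level $B>0$, a ridge $\lambda>0$, and a rule $c$ that assigns a scalar $c_j$ to each record. The scalar may depend only on that record and on earlier aggregates.
2. Set $\sigma=B\sqrt\ell/\nu$.
3. User $i$ draws fresh $Z_j\sim\mathcal N(0,1)$ and $E_i\sim\mathcal N(0,I)$. Summing over its active records, it sends
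$$\sum_jx_j\big(\operatorname{clip}_{[-B,B]}(c_j)+\sigma Z_j\big)+\sigma\sqrt{\lambda/n}\,E_i.$$
4. Return the sum of the messages.

The output has the distribution
$$\mathcal N\Big(\sum_{j\text{ active}}x_j\operatorname{clip}_{[-B,B]}(c_j),\ \sigma^2H\Big),\qquad H=\sum_{j\text{ active}}x_jx_j^T+\lambda I. \tag{4.1}$$
It does not depend on how the records are divided among the users. A user performs $O(d)$ operations per record.

### 4.2 Certifying the Leverage

Releasing (4.1) is safe if every active record has leverage at most $\ell$ with respect to $H$. Checking this condition requires releases of the same form. We break the circle by starting with a large ridge and using each ridge value to certify the next one.

**Algorithm 2** Leverage certification.

1. Input: integers $S,k\ge0$, a number $\tau\ge1$, and $\Lambda,T$ satisfying (3.1) with $\chi=120\tau$.
2. Activate the records with $\|x\|_2^2\le\ell\,2^SN$. Set $\sigma=\sqrt\ell/\nu$.
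3. For $s=S,S-1,\dots,0$, set $\lambda=2^sN$ and do the following.
   - (a) *Sketch.* Call $\mathrm{Agg}(0,1,\lambda)$ a total of $\Lambda^2k$ times. Let $\widehat H$ be the average of $hh^T/\sigma^2$ over the outputs $h$, with $\widehat H=0$ if $k=0$. The server sets $P=3(\widehat H+\tau\lambda I)$. If $s=0$, return $P$.
   - (b) *Probe.* Run (3.2) from $\theta_0=0$ a total of $4\Lambda$ times, with $g_t=\mathrm{Agg}(\langle x,\theta_t\rangle,1,\lambda)+\lambda\theta_t$. Broadcast each output $\bar\theta$ with the next round.
   - (c) *Flag.* An active record is flagged if $|\langle x,\bar\theta\rangle|>\sigma\sqrt\ell/(48\sqrt T)$ for one of these outputs.
   - (d) *Count.* Each user sends its number of flagged records plus $\mathcal N(0,1/(n\nu^2))$. Abort if the sum exceeds $1/(4\ell)$. Otherwise, deactivate the flagged records.

The sketch is optional. It helps when a few large eigenvalues cause the ill-conditioning. The matrix $P$ is never sent to the users.

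**Theorem 4.** *Run Algorithm 2 with $k=0$ or $k\ge d/(2\tau)$. Unless it aborts, continue with adaptively chosen calls $\mathrm{Agg}(\cdot,\cdot,N)$. Suppose that there are at most $R$ rounds in total, and that*
$$\nu=\frac{\varepsilon}{11\sqrt{\Lambda R}},\qquad\ell\le\frac{\nu}{6\sqrt\Lambda}. \tag{4.2}$$
*Then, with no assumption on the data, the sequence of aggregates is $(\varepsilon,\delta_0)$-DP for $\delta_0=(S(N+3)+1)e^{-\Lambda}$.*

*The same holds for the joint view of the server and a fixed coalition of at most $n/4$ users who hold at most $1/(4\ell)$ records, with respect to the records of the other users.*

### 4.3 Private Least Squares

After certification, the following routine fits labels $u_j$. Each label may depend on its own record and on earlier aggregates. The inputs $b$ and $\Delta$ are bounds on the residuals and on the size of the solution.

**Algorithm 3** $\mathrm{LS}(u,b,\Delta)$.

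1. Set $\vartheta_0=0$.
2. For $e=0,\dots,\Lambda-1$, let $\Delta_e=b+2^{1-e}\Delta$. Run (3.2) from $\vartheta_e$, with the matrix $P$ returned by Algorithm 2 and
$$g_t=\mathrm{Agg}(\langle x,\theta_t\rangle-u,\ \Lambda^3\Delta_e,\ N).$$
Let $\vartheta_{e+1}$ be the output.
3. Return $\vartheta_\Lambda$.

## 5 Convergence Analysis

**Assumption 5.** *The records are independent, but need not be identically distributed. The matrix $\Sigma=\frac1N\sum_j\mathbb Ex_jx_j^T$ satisfies $I\preceq\Sigma\preceq\kappa I$, and*
$$\mathbb P\big(|\langle x_j,v\rangle|>tK\|v\|_\Sigma\big)\le2e^{-t^2/2}\qquad\text{for all }j,\ v,\ t>0.$$
*The constants $K,\kappa$ are known. So are an integer $0\le k\le d$ and a number $1\le\tau\le\kappa$ such that*
$$k=0\ \text{ and }\ \Sigma\preceq\tau I,\qquad\text{or}\qquad k\ge\operatorname{Trace}\big(\Sigma(\Sigma+\tau I)^{-1}\big).$$

Put $\Gamma=k+\sqrt\tau$. The choices $(k,\tau)=(0,\kappa)$ and $(d,1)$ are always valid, and give $\Gamma=\sqrt\kappa$ and $\Gamma=d+1$.

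Below, $C$ denotes sufficiently large constants that depend only on $K$. Suppose that Algorithm 3 is called $J\ge1$ times. We take an integer $\Lambda\ge C\ln(2N\kappa/\delta)$, choose $\nu$ as in (4.2), and set
$$S=\lceil\log_2\kappa\rceil,\quad T=\Lambda^2k+\lceil400\Lambda^2\sqrt\chi\rceil,\quad R=7\Lambda^2JT,\quad\ell=\frac{\Lambda^5d}{N}. \tag{5.1}$$
The condition on the sample size is
$$N\ge\Lambda^{11}d\sqrt{J\Gamma}/\varepsilon. \tag{5.2}$$

Let $G=\sum_jx_jx_j^T$ and $\widehat\Sigma=G/N$. The *ideal run* uses the same Gaussian variables as the protocol, but keeps all records active, never clips and never aborts.

**Lemma 6.** *Under Assumption 5, (5.1) and (5.2), the protocol is $(\varepsilon,\delta)$-DP for all datasets and uses at most $\Lambda^5J\Gamma$ rounds.*

*Suppose also that $\theta^\circ$ is a fixed vector with $\|\theta^\circ\|_\Sigma\le\Delta\le2^{\Lambda-4}b$. Suppose that, outside a set of datasets of probability $2Ne^{-\Lambda}$, the labels always satisfy $|u_j-\langle x_j,\theta^\circ\rangle|\le b$. Then there is an event $\mathcal A$, determined by the data and the ideal run of Algorithm 2, with the following properties.*

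1. *With probability at least $0.99$, $\mathcal A$ holds and the real and ideal runs coincide.*
2. *On $\mathcal A$, we have $\Sigma/2\preceq\widehat\Sigma\preceq2\Sigma$.*
3. *On $\mathcal A$, given the data and the past, each ideal call of Algorithm 3 returns $G^{-1}\sum_jx_ju_j+m+Z$, where $m$ is deterministic, $Z$ is centered, and*
$$\|m\|_{\widehat\Sigma}\le2^{-\Lambda}b,\qquad\big(\mathbb E\|Z\|^2_{\widehat\Sigma}\big)^{1/2}\le\frac{\Lambda^9\,b\,d\sqrt J}{N\varepsilon}.$$

### 5.1 Linear Regression

Our main result is the following.

**Theorem 7.** *Let Assumption 5 hold, and let $\theta^\circ$ minimize $\sum_j\mathbb E(y_j-\langle x_j,\theta\rangle)^2$. Suppose that, for known $\Delta$ and $\gamma>0$, we have $\|\theta^\circ\|_\Sigma\le\Delta$ and*
$$\mathbb P(|y_j-\langle x_j,\theta^\circ\rangle|>t\gamma)\le2e^{-t^2/2}\qquad\text{for all }j,\ t>0.$$
*Let $\Lambda=\lceil C\ln(N\kappa(2+\Delta/\gamma)/\delta)\rceil$ and $N\ge\Lambda^{11}d\sqrt\Gamma/\varepsilon$. Run Algorithm 2 with the parameters (5.1) for $J=1$, and output $\widehat\theta=\mathrm{LS}(y,\gamma\sqrt{2\Lambda},\Delta)$.*

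*This protocol is $(\varepsilon,\delta)$-DP for all datasets and uses at most $\Lambda^5\Gamma$ rounds. With probability at least $0.9$,*
$$\|\widehat\theta-\theta^\circ\|_\Sigma\le C\gamma\sqrt{\frac dN}+\Lambda^{10}\,\frac{\gamma d}{N\varepsilon}.$$

Error $\alpha\gamma$ is therefore attained with
$$N=\widetilde O\Big(\frac d{\alpha^2}+\frac d{\alpha\varepsilon}+\frac{d\min\{\kappa^{1/4},\sqrt d\}}{\varepsilon}\Big).$$
The first two terms are necessary even with a trusted curator, for $\delta$ polynomially small in $N$ [7]. The third does not depend on $\alpha$.

The gain over releasing the covariance is not confined to $\kappa<d^2$. Suppose that $\Sigma$ has eigenvalues $(d/j)^a$ for a fixed $a>1$. Then $\operatorname{Trace}(\Sigma(\Sigma+\tau I)^{-1})=O(d\tau^{-1/a})$, and $\tau=d^{2a/(a+2)}$ gives $\Gamma=O(d^{a/(a+2)})$. The third term becomes $d^{3/2-1/(a+2)}/\varepsilon$.

### 5.2 Generalized Linear Models

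Let $f(\cdot,y)$ be convex, with a derivative $f'$ that is $\beta$-Lipschitz and satisfies $|f'|\le1$. The logistic loss has $\beta=1/4$. Define
$$F(\theta)=\frac1N\sum_j\mathbb E\big[f(\langle x_j,\theta\rangle,y_j)-f(0,y_j)\big].$$

Preconditioning the gradient by the feature covariance, as in DP-FC [22], amounts to a least squares fit of the labels $f'$. We use this fit inside Nesterov's method [24]. Given $r,\alpha>0$, set
$$\mu=\frac{\alpha}{4r^2},\qquad L=\beta+\mu,\qquad\rho=\sqrt{\mu/L},\qquad J=\lceil2\Lambda/\rho\rceil.$$
After Algorithm 2, start from $v^0=z^0=0$ and repeat for $t=0,\dots,J-1$:
$$\begin{aligned}\theta^t&=\frac{v^t+\rho z^t}{1+\rho},&g^t&=\mathrm{LS}\big(f'(\langle x,\theta^t\rangle,y),1,0\big)+\mu\theta^t,\\ v^{t+1}&=\theta^t-\frac{g^t}{L},&z^{t+1}&=(1-\rho)z^t+\rho\theta^t-\frac\rho\mu g^t.\end{aligned}\tag{5.3}$$

**Theorem 8.** *Let Assumption 5 hold, let $\Lambda=\lceil C\ln(2N\kappa/\delta)\rceil$, and suppose that*
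$$N\ge\frac{Cr^2d}{\alpha^2}+\Lambda^{10}\,\frac{rd}{\alpha\varepsilon}+\Lambda^{12}\,\frac{d\sqrt\Gamma}{\varepsilon}\Big(1+\frac{\beta r^2}{\alpha}\Big)^{1/4}.$$
*The protocol (5.3) is $(\varepsilon,\delta)$-DP for all datasets and uses $\widetilde O(\Gamma\sqrt{1+\beta r^2/\alpha})$ rounds. With probability at least $0.9$,*
$$F(v^J)\le\min_{\|\theta\|_\Sigma\le r}F(\theta)+\alpha.$$

The radius $r$ bounds the root mean square prediction, so it is invariant under linear changes of the features.

## 6 Concluding Remarks

Model-sized noisy sums suffice for the accuracy of private second-order regression, at sample sizes that can be polynomially too small to release the covariance. Acceleration reduces the required sample size as well as the communication, because every round reveals one sample of the shaped noise.

The results have several limitations. Privacy relies on parties that follow the protocol, on ideal summation, and on the coalition bound in Theorem 4. The protocol may abort on data with many high-leverage records. The logarithmic factors are large and have not been optimized. Finally, we do not prove that the exponent $1/4$ is necessary. Whether a protocol of this kind can remove the polynomial dependence on $\kappa$ entirely remains open.

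## References

[1] J. Altschuler and S. Chewi. 2024. Shifted Composition II: Shift Harnack Inequalities and Curvature Upper Bounds. arXiv:2401.00071.

[2] P. Anderson, A. Bakshi, M. Majid, and S. Tiegel. 2025. Sample-Optimal Private Regression in Polynomial Time. arXiv:2503.24321.

[3] M. Ben-Or, S. Goldwasser, and A. Wigderson. 1988. Completeness Theorems for Non-Cryptographic Fault-Tolerant Distributed Computation. In *STOC*.

[4] J. Blocki, A. Blum, A. Datta, and O. Sheffet. 2012. The Johnson-Lindenstrauss Transform Itself Preserves Differential Privacy. In *FOCS*.

[5] H. W. Bode. 1945. *Network Analysis and Feedback Amplifier Design*. Van Nostrand.

[6] G. Brown, J. Hayase, S. Hopkins, W. Kong, X. Liu, S. Oh, J. C. Perdomo, and A. Smith. 2024. Insufficient Statistics Perturbation: Stable Estimators for Private Least Squares. In *COLT*.

[7] T. T. Cai, Y. Wang, and L. Zhang. 2023. Score Attack: A Lower Bound Technique for Optimal Differentially Private Learning. arXiv:2303.07152.

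[8] A. Dieuleveut, N. Flammarion, and F. Bach. 2017. Harder, Better, Faster, Stronger Convergence Rates for Least-Squares Regression. *JMLR* 18.

[9] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. 2015. Preserving Statistical Validity in Adaptive Data Analysis. In *STOC*.

[10] C. Dwork and J. Lei. 2009. Differential Privacy and Robust Statistics. In *STOC*.

[11] A. Ganesh, M. Haghifam, T. Steinke, and A. Thakurta. 2023. Faster Differentially Private Convex Optimization via Second-Order Methods. arXiv:2305.13209.

[12] S. Halevi, Y. Ishai, E. Kushilevitz, and T. Rabin. 2023. Additive Randomized Encodings and Their Applications. In *CRYPTO*.

[13] G. Kamath, J. Li, V. Singhal, and J. Ullman. 2019. Privately Learning High-Dimensional Distributions. In *COLT*.

[14] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford. 2014. Single Pass Spectral Sparsification in Dynamic Streams. In *FOCS*.

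[15] V. Koltchinskii and K. Lounici. 2017. Concentration Inequalities and Moment Bounds for Sample Covariance Operators. *Bernoulli* 23.

[16] A. Koskela, T. Kulkarni, and E. Raninen. 2026. Federated Differentially Private Optimization via Low-Rank Preconditioning. arXiv:2610.31069.

[17] M. Krouka, A. Koskela, and T. Kulkarni. 2025. Communication Efficient Differentially Private Federated Learning Using Second Order Information. *Proceedings on Privacy Enhancing Technologies* 2025(1), 584–612.

[18] M. Ledoux and M. Talagrand. 1991. *Probability in Banach Spaces*. Springer.

[19] O. Lev, M. Shenfeld, V. Srinivasan, K. Ligett, and A. C. Wilson. 2026. Near-Optimal Private Linear Regression via Iterative Hessian Mixing. arXiv:2601.07545.

[20] X. Liu, P. Jain, W. Kong, S. Oh, and A. S. Suggala. 2023. Near Optimal Private and Robust Linear Regression. arXiv:2301.13273.

[21] X. Liu, W. Kong, and S. Oh. 2022. Differential Privacy and Robust Statistics in High Dimensions. In *COLT*.

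[22] H. Mehta, W. Krichene, A. Thakurta, A. Kurakin, and A. Cutkosky. 2023. Differentially Private Image Classification from Features. *TMLR*.

[23] S. Narayanan. 2023. Better and Simpler Lower Bounds for Differentially Private Statistical Estimation. arXiv:2310.06289.

[24] Y. Nesterov. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

[25] O. Sheffet. 2019. Old Techniques in Differentially Private Linear Regression. In *ALT*.

[26] D. Spielman and N. Srivastava. 2011. Graph Sparsification by Effective Resistances. *SIAM J. Comput.* 40.

[27] R. Vershynin. 2012. Introduction to the Non-Asymptotic Analysis of Random Matrices. In *Compressed Sensing*. Cambridge University Press.

[28] F.-Y. Wang. 2014. Integration by Parts Formula and Shift Harnack Inequality for Stochastic Equations. *Ann. Probab.* 42.

[29] D. Yarotsky. 2025. Corner Gradient Descent. arXiv:2504.12519.

## A Proof of Lemma 2 (Acceleration Without Noise Amplification)

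Put $\eta=1/\Lambda\le1/2$ and $q=\chi^{1/p}$. Since $1/p\le1/2+\eta/3$, we have $q\le e^{1/3}\sqrt\chi$. Hence
$$T\ge256\Lambda^2q. \tag{A.1}$$

Let $e_t=M^{1/2}(\theta_t-\theta^*)$ and $\widetilde\xi_t=M^{-1/2}\xi_t$. The symmetric matrix $A=M^{1/2}P^{-1}M^{1/2}$ has spectrum in $[1/\chi,1]$, and (3.2) becomes
$$e_{t+1}=e_0-A\sum_{s\le t}w_{t-s}(e_s+\widetilde\xi_s).$$
Taking generating functions in an eigenbasis of $A$ gives
$$e_t=r_t(A)e_0-\sum_{s<t}\phi_{t-s}(A)\widetilde\xi_s,$$
where, with $D(z)=(1-z)^p+az$,
$$\sum_tr_t(a)z^t=\frac{(1-z)^{p-1}}{D(z)},\qquad\sum_t\phi_t(a)z^t=\frac{az}{D(z)}. \tag{A.2}$$
Fix $a\in[1/\chi,1]$.

**No zeros in the open disc.** We have $D(0)=1$. For $z\neq0$, write
$$\frac{D(z)}z=(z+z^{-1}-2)(1-z)^{-\eta}+a.$$
In the open upper half-disc, the first factor has argument in $(-\pi,0)$ and the second has argument in $(0,\pi/2)$. Their product is therefore not a negative real number. The lower half-disc is symmetric. For real $z\in(0,1)$, both terms of $D$ are positive. For $z\in(-1,0)$, we have $(1-z)^p>1>a|z|$.

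**A bound on the circle.** Let $z=e^{i\omega}$ with $0<\omega\le\pi$, and put $s=2\sin(\omega/2)$ and $\varphi=\eta(\pi-\omega)/2$. Then $D(z)/z=a-s^pe^{i\varphi}$.

If $\omega\le\pi/2$, then $|D(z)|\ge(a+s^p)\sin(\varphi/2)\ge(a+s^p)\eta/4$. Otherwise $s^p\ge\sqrt2$, and $|D(z)|\ge s^p-a\ge(a+s^p)/6$. In both cases,
$$|D(z)|\ge\frac{a+s^p}{4\Lambda}.$$
Also $D(1)=a$. Thus both functions in (A.2) are analytic in the disc and continuous on its closure, and their Taylor coefficients are their Fourier coefficients. Using $s\ge2\omega/\pi$ and $s^{p-1}/(a+s^p)\le1/\max\{s,a^{1/p}\}$, we obtain
$$\Big|\frac{az}{D(z)}\Big|\le4\Lambda,\qquad\Big|\frac{(1-z)^{p-1}}{D(z)}\Big|\le4\Lambda\min\Big\{\frac\pi{2\omega},q\Big\}. \tag{A.3}$$

**The mean.** Integrating the second bound, and applying Parseval's identity to its square, gives
$$|r_t(a)|\le2\Lambda(1+\ln2q)\le2\Lambda^2,\qquad\sum_tr_t(a)^2\le16\Lambda^2q.$$
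By Cauchy–Schwarz and (A.1), $|T^{-1}\sum_{t=1}^Tr_t(a)|\le1/4$. This proves the claims about $\mathbb E\theta_t$ and $Q$.

**The covariance.** By the first bound in (A.3), convolution with $(\phi_t(a))_t$ has norm at most $4\Lambda$ on square-summable sequences. So does its adjoint. Hence, with $\phi_t=0$ for $t\le0$,
$$\sum_t\phi_t(a)^2\le16\Lambda^2,\qquad\sum_s\Big(\frac1T\sum_{t=1}^T\phi_{t-s}(a)\Big)^2\le\frac{16\Lambda^2}T.$$
The $\widetilde\xi_s$ are independent with covariance at most $\sigma^2I$, so both covariance bounds follow. ∎

## B Proof of Lemma 3 (Detecting Large Leverage)

Let $W_0=0$, and for $t\ge1$ let $W_t=\sum_{j<t}w_j=\prod_{j=1}^{t-1}(1+p/j)$. Bernoulli's inequality gives
$$(1+2/j)^{p/2}\le1+p/j\le(1+1/j)^p,$$
so $t^p/2\le W_t\le t^p$. Consequently $\overline W=T^{-1}\sum_{t=1}^TW_t\ge T^p/6$. By (A.1), $T^p\ge\chi$.

Fix $v\in\mathbb R^d$, and shift all responses to $\widetilde g_t=g_t-Pv/\overline W$. Applying (3.2) to the shifted responses gives the queries $\widetilde\theta_t=\theta_t+(W_t/\overline W)v$ and the output $\bar\theta+v$. Given its past, $\widetilde g_t$ is Gaussian with covariance $\sigma^2H$ and mean
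$$\Psi\big(\widetilde\theta_t-(W_t/\overline W)v\big)-Pv/\overline W.$$
The original process, given the same past, has mean $\Psi(\widetilde\theta_t)$. In the $H^{-1}$-norm, the two means differ by at most
$$\frac{W_t+\chi}{\overline W}\|v\|_H\le12\|v\|_H.$$
By the chain rule, the Kullback–Leibler divergence between the two response sequences is at most $72T\|v\|_H^2/\sigma^2$.

For $x\ne0$, take $v=\sigma H^{-1}x/(12\sqrt T\|x\|_{H^{-1}})$. The divergence is then at most $1/2$. By Pinsker's inequality, the laws of $\bar\theta$ and $\bar\theta+v$ are within total variation distance $1/2$.

Put $Y=\langle x,\bar\theta\rangle$ and $h=\langle x,v\rangle/2=\sigma\|x\|_{H^{-1}}/(24\sqrt T)$. The events $|Y|<h$ and $|Y+2h|<h$ are disjoint, and their probabilities differ by at most $1/2$. Hence $\mathbb P(|Y|<h)\le3/4$. ∎

## C Proof of Theorem 4 (Privacy Analysis)

Fix a coalition as in the theorem, possibly empty. Let $D$ and $D'$ differ in one record outside the coalition, with features $x$ in $D$ and $x'$ in $D'$.

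The status of a record is a function of its own features and the earlier aggregates. In a run on $D$, we can therefore also define whether $x'$ would be active. Throughout this appendix, $H$ is the matrix (4.1) for $D$. Call a history *safe* if all active records of $D$, and $x'$ if it is active, have leverage at most $\ell$ with respect to the current $H$.

### C.1 The Histories Are Safe with High Probability

The initial history is safe, because $H\succeq2^SN\,I$. Within a stage of Algorithm 2, the active set and $H$ do not change. Consider a stage $s\ge1$ that starts safe.

**The sketch.** A $d\times k'$ standard Gaussian matrix has norm at most $\sqrt d+\sqrt{k'}+\sqrt{2\Lambda}$, except with probability $e^{-\Lambda}$ [27]. If $k>0$, then $k'=\Lambda^2k\ge\max\{\Lambda,d/\tau\}$, so this bound gives $\widehat H\preceq3(\tau+3)H\preceq12\tau H$. Since $\lambda I\preceq H$, it follows that
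$$P\preceq39\tau H\preceq\tfrac\chi3H. \tag{C.1}$$
For $k=0$, (C.1) always holds.

**The probes.** Their mean response is
$$\Psi(\theta)=\sum_{j\text{ active}}x_j\operatorname{clip}_{[-1,1]}\langle x_j,\theta\rangle+\lambda\theta.$$
Clipping is nondecreasing and 1-Lipschitz. Thus $\Psi(\theta)-\Psi(\theta')=H'(\theta-\theta')$ for a matrix $0\preceq H'\preceq H$ that depends on $\theta,\theta'$, and Lemma 3 applies.

Given the sketch, the probes are independent. A vector with leverage above $\ell/4$ therefore escapes flagging with probability at most $(3/4)^{4\Lambda}\le e^{-\Lambda}$. We take a union bound over the $N$ records and $x'$.

**The count.** Except with probability $e^{-\Lambda}$, the noise in the count is at least $-\sqrt{2\Lambda}/\nu\ge-1/(4\ell)$. If the protocol does not abort, at most $1/(2\ell)$ records are then removed.

Each removed record satisfies $x_jx_j^T\preceq\ell H$, so the matrix after removal is at least $H/2$. After the ridge is halved, it is at least $H/4$. The surviving vectors had leverage at most $\ell/4$, so the next stage starts safe.

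Altogether, in a run on $D$, every call of Algorithm 1 has a safe history, except with probability $S(N+3)e^{-\Lambda}$.

### C.2 The Cost of One Round

The fresh randomness of the coalition has the same law under $D$ and $D'$. Subtracting the coalition's messages leaves the sum of the other messages, so it suffices to compare the laws of this sum.

Let $u=2\Lambda/\varepsilon$ and $a=u+1\le3\Lambda/\varepsilon$. By (4.2), $a\ell\le1/22$.

Consider a call of Algorithm 1 after a safe history. Under $D$, the remaining sum has covariance $\sigma^2H_{\rm hon}$, where
$$H_{\rm hon}\succeq H-\tfrac1{4\ell}\,\ell H-\tfrac\lambda4I\succeq\tfrac12H.$$
An affine change of variables turns the two laws into $\mathcal N(0,I)$ and $\mathcal N(m,I+E)$. Only the substituted record contributes to $m$ and $E$. Each of $x,x'$, if active, has leverage at most $2\ell$ with respect to $H_{\rm hon}$. Hence
$$\|m\|_2^2\le\frac{8B^2\ell}{\sigma^2}=8\nu^2,\qquad\|E\|_2\le2\ell,\qquad\|E\|_F^2\le8\ell^2.$$

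Let $L_t$ be the log-likelihood ratio of this round, and let $e_i$ be the eigenvalues of $E$. A Gaussian integral gives
$$\ln\mathbb E_De^{uL_t}=\frac{ua}2\,m^T(I+aE)^{-1}m+\frac12\sum_i\big[a\ln(1+e_i)-\ln(1+ae_i)\big].$$
We have $|ae_i|\le1/2$, and $t-t^2\le\ln(1+t)\le t$ for $|t|\le1/2$. The right-hand side is therefore at most
$$a^2(8\nu^2+4\ell^2)\le12a^2\nu^2.$$

A count has sensitivity one, and its remaining noise has variance at least $3/(4\nu^2)$. It satisfies the same bound after any history.

### C.3 Composition

Let $L$ be the total log-likelihood ratio. Let $\widetilde L$ be the same sum without the calls of Algorithm 1 that have unsafe histories. Iterated conditioning gives $\mathbb E_De^{u\widetilde L}\le e^{12a^2\nu^2R}\le e^\Lambda$. By Markov's inequality, $\mathbb P_D(\widetilde L>\varepsilon)\le e^{-\Lambda}$.

Together with Section C.1, this gives $\mathbb P_D(L>\varepsilon)\le\delta_0$. Finally, $\mathbb P_D(\mathcal E)\le e^\varepsilon\mathbb P_{D'}(\mathcal E)+\mathbb P_D(L>\varepsilon)$ for every event $\mathcal E$. ∎

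## D Proof of Lemma 6 (Coupling with the Ideal Run)

**Parameters.** Since $S+1\le\Lambda$, the number of rounds is at most
$$(S+1)\Lambda^2k+S(4\Lambda T+1)+J\Lambda T\le R\le\Lambda^5J\Gamma\le N^2.$$
By (5.2),
$$\omega:=\frac{10\Lambda^2\ell}{\nu}\le\frac{110}\Lambda\le\frac14. \tag{D.1}$$
This implies the inequality in (4.2). If $k>0$, then $\Sigma\succeq I$ gives $k\ge d/(1+\tau)\ge d/(2\tau)$. These are conditions on public numbers only. Theorem 4 therefore gives privacy for all datasets, with $\delta_0\le\delta$.

Call a probability *negligible* if it is at most $N^{O(1)}e^{-\Lambda}$. For large $C$, the negligible probabilities below sum to at most $0.01$.

**The data.** Bernstein's inequality on a $1/4$-net of the unit sphere of $\|\cdot\|_\Sigma$ gives $\Sigma/2\preceq\widehat\Sigma\preceq2\Sigma$, except with probability $2\cdot9^de^{-cN}$, where $c>0$ depends on $K$ [27]. This is negligible by (5.2).

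Applying the tail bound of Assumption 5 to the columns of $\Sigma^{-1/2}$ gives $\|x_j\|_{\Sigma^{-1}}^2\le2K^2\Lambda d$ for all $j$, except with negligible probability. All records then start active, and
$$\|x_j\|^2_{G^{-1}}\le4K^2\ell/\Lambda^4. \tag{D.2}$$

**The sketches.** In the ideal run, $H=G+\lambda I$ with $\lambda\ge N$. We claim that in every stage, except with negligible probability,
$$H\preceq P\preceq\tfrac\chi3H. \tag{D.3}$$
The upper bound is (C.1). If $k=0$, the lower bound follows from $H\preceq(2N\tau+\lambda)I\preceq3\tau\lambda I$.

If $k>0$, put $A=H(H+\tau\lambda I)^{-1}$. Then $\|A\|_2\le1$ and
$$\operatorname{Trace}A\le\operatorname{Trace}\big(G(G+\tau NI)^{-1}\big)+\frac d{1+\tau}\le3k.$$
We use the following consequence of [15]. If $\|A\|_2\le1$, the empirical covariance of $k'$ samples from $\mathcal N(0,A)$ has spectral error $O(\sqrt\zeta+\zeta)$, where $\zeta=(\operatorname{Trace}A+\Lambda)/k'$, except with probability $e^{-\Lambda}$.

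Apply this to the samples $(H+\tau\lambda I)^{-1/2}h/\sigma$. For $k'=\Lambda^2k$, the error is at most $1/2$. Thus $\widehat H+\tau\lambda I\succeq(H+\tau\lambda I)/2$, which proves (D.3).

Let $\mathcal A$ be the event that these bounds on the data, the bound on the labels, and (D.3) all hold.

**The probes.** On $\mathcal A$, Lemma 2 applies to the ideal probes with $M=H$ and $\theta_0=\theta^*=0$. By (D.2) and the Gaussian tail bound, except with negligible probability, all records and queries satisfy
$$|\langle x_j,\theta_t\rangle|\le\sqrt{2\Lambda}\cdot4\Lambda\sigma\cdot\frac{2K\sqrt\ell}{\Lambda^2}\le\frac{\sigma\sqrt\ell}{48}\le1.$$
In the same way, $|\langle x_j,\bar\theta\rangle|\le\sigma\sqrt\ell/(48\sqrt T)$. The noise in each count is at most $1/(4\ell)$, except with negligible probability. So the real run of Algorithm 2 does not clip, flag or abort, and it equals the ideal run.

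**An ideal call of Algorithm 3.** Let $\theta^*=G^{-1}\sum_jx_ju_j$. The vector $(\langle x_j,\theta^*-\theta^\circ\rangle)_j$ is an orthogonal projection of $(u_j-\langle x_j,\theta^\circ\rangle)_j$. Hence $\|\theta^*-\theta^\circ\|_{\widehat\Sigma}\le b$ and $\|\vartheta_0-\theta^*\|_{\widehat\Sigma}\le\Delta_0$.

Now $G\preceq H=G+NI\preceq3G$, so (D.3) gives $G\preceq P\preceq\chi G$. In epoch $e$, Lemma 2 applies with $M=G$ and noise covariance at most $3\sigma_e^2G$, where $\sigma_e=\Lambda^3\Delta_e\sqrt\ell/\nu$. We obtain
$$\vartheta_{e+1}-\theta^*=Q(\vartheta_e-\theta^*)+Z_e. \tag{D.4}$$

A centered Gaussian vector with covariance at most $I$ has squared norm at most $2\Lambda d$, both in expectation and except with negligible probability. In these two senses, the noise part of each query in epoch $e$ has squared $\widehat\Sigma$-norm at most
$$96\Lambda^3\sigma_e^2d/N\le\omega^2\Delta_e^2,$$
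and $Z_e$ has squared $\widehat\Sigma$-norm at most $\omega^2\Delta_e^2/T$.

Unroll (D.4). The deterministic part has norm at most $4^{-\Lambda}\Delta_0\le2^{-\Lambda}b$. The centered part has root mean square norm at most
$$\frac\omega{\sqrt T}\sum_{e<\Lambda}4^{-(\Lambda-1-e)}\Delta_e\le\frac{2\omega b}{\sqrt T}\le\frac{\Lambda^9\,b\,d\sqrt J}{N\varepsilon}.$$
This proves part 3.

By (D.1), (D.4) and $\Delta_{e+1}\ge\Delta_e/2$, induction gives $\|\vartheta_e-\theta^*\|_{\widehat\Sigma}\le\Delta_e$ for all $e$, except with negligible probability. By Lemma 2, every ideal query in epoch $e$ then satisfies
$$\|\theta_t-\theta^\circ\|_\Sigma\le\sqrt2\,(2\Lambda^2\Delta_e+\omega\Delta_e+b)\le6\Lambda^2\Delta_e. \tag{D.5}$$

**The real run does not clip.** We use privacy to decouple each record from the queries, as in [9]. Let $\mathcal B_j$ be the event that some query $\theta$ of the real run satisfies
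$$|\langle x_j,\theta-\theta^\circ\rangle|>K\sqrt{2\Lambda}\,\|\theta-\theta^\circ\|_\Sigma.$$
Suppose that the protocol is run with record $j$ replaced by a fixed record. Its queries are then independent of $x_j$, and the corresponding event has probability at most $2Re^{-\Lambda}$. Applying Theorem 4 for each value of the dataset and averaging gives
$$\mathbb P(\mathcal B_j)\le2Re^{1-\Lambda}+\delta_0.$$
The union of the $\mathcal B_j$ thus has negligible probability.

Outside all the exceptional events, suppose that the two runs agree up to a query $\theta_t$ in epoch $e$. By (D.5),
$$|\langle x_j,\theta_t\rangle-u_j|\le b+6K\sqrt{2\Lambda}\,\Lambda^2\Delta_e\le\Lambda^3\Delta_e\qquad\text{for all }j.$$
No coefficient is clipped, so the responses agree too. Induction over the rounds proves part 1. ∎

## E Proofs of the Main Theorems

### E.1 Proof of Theorem 7

Let $\xi_j=y_j-\langle x_j,\theta^\circ\rangle$. Except with probability $2Ne^{-\Lambda}$, all $|\xi_j|$ are at most $b=\gamma\sqrt{2\Lambda}$. Lemma 6 with $J=1$ gives the claims about privacy and rounds.

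Let $\theta^*=G^{-1}\sum_jx_jy_j$. By Lemma 6 and Markov's inequality, with probability at least $0.98$, the event $\mathcal A$ holds and
$$\|\widehat\theta-\theta^*\|_\Sigma\le\sqrt2\,b\Big(2^{-\Lambda}+\frac{10\Lambda^9d}{N\varepsilon}\Big)\le\Lambda^{10}\frac{\gamma d}{N\varepsilon}.$$

On $\mathcal A$, we have $\|\theta^*-\theta^\circ\|_\Sigma\le2\|N^{-1}\sum_jx_j\xi_j\|_{\Sigma^{-1}}$. The sum has mean zero by the definition of $\theta^\circ$. The tail bounds give $\mathbb E\xi_j^4\le16\gamma^4$ and $\mathbb E\langle x_j,v\rangle^4\le16K^4\|v\|_\Sigma^4$. By independence and Cauchy–Schwarz,
$$\mathbb E\Big\|\frac1N\sum_jx_j\xi_j\Big\|^2_{\Sigma^{-1}}\le\frac{16K^2\gamma^2d}N.$$
Another application of Markov's inequality completes the proof. ∎

### E.2 Proof of Theorem 8

We have $J\le6\Lambda\sqrt{1+\beta r^2/\alpha}$, so (5.2) holds. Lemma 6 applies with $\theta^\circ=0$, $\Delta=0$ and $b=1$. It gives the claims about privacy and rounds.

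**Optimization.** Consider the ideal run on $\mathcal A$, conditionally on the data and Algorithm 2. In this paragraph, norms, inner products and gradients refer to $\widehat\Sigma$.

Let $\widehat F$ be the empirical version of $F$. Put $\Phi=\widehat F+\frac\mu2\|\cdot\|^2$, with minimizer $\theta_\mu$. This function is $\mu$-strongly convex and $L$-smooth, and its gradient is
$$\nabla\Phi(\theta)=G^{-1}\sum_jx_jf'(\langle x_j,\theta\rangle,y_j)+\mu\theta.$$
So $g^t=g+e$ with $g=\nabla\Phi(\theta^t)$. By Lemma 6, given the past,
$$\|\mathbb Ee\|\le m_0:=2^{-\Lambda},\qquad\mathbb E\|e\|^2\le m_0^2+s_0^2,\qquad s_0:=\frac{\Lambda^9d\sqrt J}{N\varepsilon}.$$

Define $V_t=\Phi(v^t)-\Phi(\theta_\mu)+\frac\mu2\|z^t-\theta_\mu\|^2$, and let $z^+$ be the value of $z^{t+1}$ for $e=0$. Expanding the square, and using $\rho(\theta^t-z^t)=v^t-\theta^t$, gives
$$\begin{aligned}\tfrac\mu2\|z^+-\theta_\mu\|^2\le{}&(1-\rho)\Big[\tfrac\mu2\|z^t-\theta_\mu\|^2+\langle g,v^t-\theta^t\rangle\Big]\\&+\rho\Big[\tfrac\mu2\|\theta^t-\theta_\mu\|^2+\langle g,\theta_\mu-\theta^t\rangle\Big]+\frac{\|g\|^2}{2L}.\end{aligned}$$
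Convexity and strong convexity then yield
$$\Big[\Phi(\theta^t)-\frac{\|g\|^2}{2L}-\Phi(\theta_\mu)\Big]+\frac\mu2\|z^+-\theta_\mu\|^2\le(1-\rho)V_t.$$
The bracket is nonnegative by smoothness, so $\frac\mu2\|z^+-\theta_\mu\|^2\le V_t$.

With the error $e$, we have
$$\Phi(v^{t+1})\le\Phi(\theta^t)-\frac{\|g\|^2}{2L}+\frac{\|e\|^2}{2L},$$
$$\frac\mu2\|z^{t+1}-\theta_\mu\|^2=\frac\mu2\|z^+-\theta_\mu\|^2-\rho\langle e,z^+-\theta_\mu\rangle+\frac{\|e\|^2}{2L}.$$
The conditional mean of the cross term is at most $\rho m_0\|z^+-\theta_\mu\|\le\rho V_t/2+\rho m_0^2/\mu$. Therefore
$$\mathbb EV_{t+1}\le\Big(1-\frac\rho2\Big)\mathbb EV_t+\frac{m_0^2+s_0^2}L+\frac{\rho m_0^2}\mu.$$
Since $\|\nabla\Phi(0)\|\le1$, we have $V_0\le1/\mu$. Using $2\Lambda\le\rho J\le3\Lambda$ and the assumption on $N$,
$$\mathbb EV_J\le\frac1\mu\Big(e^{-\Lambda}+4m_0^2+\frac{6\Lambda^{19}d^2}{N^2\varepsilon^2}\Big)\le\frac\alpha{400}.$$
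So $\Phi(v^J)\le\min\Phi+\alpha/4$, except with conditional probability $0.01$.

**Generalization.** Symmetrization and the contraction inequality for 1-Lipschitz functions that vanish at zero [18] give, with independent random signs $\epsilon_j$,
$$\mathbb E\sup_{\|\theta\|_\Sigma\le s}|F(\theta)-\widehat F(\theta)|\le4s\,\mathbb E\Big\|\frac1N\sum_j\epsilon_jx_j\Big\|_{\Sigma^{-1}}\le4s\sqrt{\frac dN}.$$
Apply Markov's inequality at radius $2^ir$ with threshold $4^i\alpha/64$, and sum over $i\ge0$. As $N\ge Cr^2d/\alpha^2$, the total failure probability is at most $0.01$. Otherwise, on $\mathcal A$, every $\theta$ satisfies
$$|F(\theta)-\widehat F(\theta)|\le\frac\alpha{64}\max\Big\{1,\frac{4\|\theta\|_\Sigma^2}{r^2}\Big\}\le\frac\alpha{64}+\frac\mu2\|\theta\|^2_{\widehat\Sigma},$$
and the left-hand side is at most $\alpha/64$ when $\|\theta\|_\Sigma\le r$. For every such $\theta$,
$$F(v^J)\le\Phi(v^J)+\frac\alpha{64}\le\Phi(\theta)+\frac\alpha4+\frac\alpha{64}\le F(\theta)+\mu r^2+\frac\alpha4+\frac\alpha{32}\le F(\theta)+\alpha.$$
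Part 1 of Lemma 6 transfers this bound to the real run. ∎
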